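# Cascading Bandits with Adversarial Corruptions: How Much of the List Must Be Hidden?

Claude

*Autonomous unpublished manuscript*

## Abstract

In cascading bandits with adversarial corruptions, an agent recommends $K$ out of $L$ items for $T$ rounds, and an attacker rewrites the feedback in at most $C$ of them. Existing models let the attacker see either all of the current list or none of it. We study an attacker who sees all but $h$ positions before deciding whether to corrupt a round. For every $h\ge1$, with $L\ge4K$ and $T\ge L$, we show that the minimax regret is, up to a factor $O(\log T)$,

$$\sqrt{LT}+\min\{\sqrt{LCv},\,Kv\},\qquad v=\min\Big\{\frac TK,\ \sqrt{\frac{LT}{Kh}}+\frac Ch\Big\}.$$

Up to the same factor, we determine for every $h\ge0$ which guarantees $\alpha+\beta C$ are attainable when $C$ is unknown. With no hidden position, the guarantee that Xie et al. (2025) state for this case is unattainable. One hidden position suffices for logarithmic regret with an additive corruption term. The optimal cost of a corrupted round is then $\min\{K/h,\sqrt{L/h}\}$, up to the logarithmic factor.

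## 1 Introduction

Online learning to rank chooses a short list for each user and improves its choices from clicks. In the cascade model (Craswell et al., 2008), the user reads from the top and stops at the first attractive item. Cascading bandits (Kveton et al., 2015; Combes et al., 2015) ask how many clicks are lost while the attraction probabilities are being learned.

Clicks can be forged or suppressed. Xie, Chen, Wang and Li (2025) formalize this as *cascading bandits with adversarial corruptions* (CBAC). They state regret bounds that are polylogarithmic in $T$ and linear in the corruption level $C$, even when $C$ is unknown, and they leave the lower bound open. Ghaffari et al. (2025) state a bound with an additive term $O(LC)$. They ask whether it can be brought closer to $O(C)$, and for matching lower bounds.

Our starting point is a mismatch in the first of these works. In the CBAC protocol, the attacker sees the recommended list before acting. The analysis, which follows Lykouris et al. (2018), needs the corruption to be chosen independently of a coin toss that determines the list. So the protocol shows the attacker everything, and the proof shows it nothing.

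A list allows cases between these two. For example, the top of a page may be public while the last slots are filled privately for each session. We therefore ask how much of the list must be hidden, and what each hidden position is worth.

We let the attacker preview all but $h$ positions for free. It then pays one unit to take over the round. Our results are as follows.

- **Lower bounds.** We construct two attacks. One masks good items in visible positions, and the other jams the hidden positions. They give the lower bound in the abstract, even if the agent knows $C$ (Theorem 8).
- **A matching algorithm.** *CascadeRHP* attains this rate up to $O(\log T)$, wherever the hidden positions are. For $h\ge1$ and unknown $C$, it has logarithmic gap-dependent regret plus $\tilde O(\min\{K/h,\sqrt{L/h}\}\,C)$. This coefficient is optimal up to the logarithm (Corollary 5 and Theorem 7).
- **The trade-off for unknown $C$.** We characterize the attainable bounds $\alpha+\beta C$ (Theorem 9). For a large catalogue, making $\beta$ independent of $L$ costs a factor $\sqrt{K/h}$ in $\alpha$.

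## 2 Related Works

### 2.1 Cascading Bandits

Kveton et al. (2015) and Combes et al. (2015) prove logarithmic gap-dependent bounds. Vial et al. (2022) show that the minimax regret without corruption is $\tilde\Theta(\sqrt{LT})$, and that the hard instances have attraction probabilities of order $1/K$. Our lower bounds use that scale, with a one-coordinate change of measure in the style of Audibert et al. (2014). Our Lemma 1 uses the pairing of optimal and suboptimal items from Kveton et al. (2015).

### 2.2 Bandits Robust to Adversarial Corruptions

Lykouris et al. (2018), Gupta et al. (2019) and Zimmert and Seldin (2021) study attackers who do not see the current action. Golrezaei et al. (2020) study fake users in ranking, where the decision to send a fake user depends only on the past.

An attacker who sees the action can make a rarely played arm look bad at little cost (Liu and Shroff, 2019; Bogunovic et al., 2021; He et al., 2022). Our masking attack adapts this idea. For $K=1$, Wang et al. (2024) obtain $\tilde\Theta(\sqrt{LT}+LC)$ with known $C$, and show that polylogarithmic regret with an additive corruption term is impossible with unknown $C$. The qualitative impossibility at $h=0$ is therefore not new. For linear bandits, Liu et al. (2024) compare the two kinds of attacker, and Di and Gu (2026) settle the stronger one under adversarial rewards.

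For cascading bandits, Xie et al. (2025) state a corruption term of order $KLC\log^2T\sum_{a>K}1/\Delta_a$. The best bounds we know of are those stated by Ghaffari et al. (2025). In our notation they are $O(L\log T/\Delta+LC)$ and $O(K^2L\log^2T/\Delta+KC)$, where $\Delta$ is the smallest gap. We know of no earlier work on an attacker who sees part of the list.

The weight update in our algorithm is standard. It combines a log-barrier with adaptive rates and a self-bounding analysis (Wei and Luo, 2018; Ito, 2021; Tsuchiya et al., 2023), and regularizes at both ends of $[0,1]$ (Zimmert et al., 2019). The new parts are the allocation of hidden positions and the conversion of corrupted cascade feedback into estimates.

## 3 Problem Setup

There are $L$ items with unknown attraction probabilities $w\in[0,1]^L$. Throughout, $L\ge4K$ and $T\ge L$. A set $H\subseteq[K]$ of $h$ *hidden* positions is fixed and known to both players. The other positions are *visible*. Round $t$ proceeds as follows.

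- The agent chooses a list $A_t=(a_{t,1},\dots,a_{t,K})$ of distinct items.
- Indicators $R_t(a)\sim\mathrm{Bernoulli}(w_a)$ are drawn, independently of each other and of everything so far. The true click is $Y_t=\min\{k:R_t(a_{t,k})=1\}$, with $\min\emptyset=\infty$.
- The attacker knows $w$ and all earlier rounds. It sees $R_t$ and the items in the visible positions, and chooses $c_t\in\{0,1\}$.
- If $c_t=0$, then $\tilde Y_t=Y_t$. If $c_t=1$, the attacker sees the whole list and chooses any $\tilde Y_t\in[K]\cup\{\infty\}$. The agent receives only $\tilde Y_t$.

The attacker has *budget* $C$ if $\sum_tc_t\le C$ always. The case $h=0$ is the CBAC protocol. The case $h=K$ covers attackers who alter $R_t$ without seeing the list, and fake users who see the list only after being sent.

Let $Q(A)=\prod_{a\in A}(1-w_a)$, let $A^*$ consist of $K$ most attractive items, and let $Q^*=Q(A^*)$. The expected regret is

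$$\mathcal R=\mathbb E\sum_{t=1}^T\big(Q(A_t)-Q^*\big).$$

In the upper bounds we label the items so that $w_1\ge\dots\ge w_L$ and $A^*=[K]$. The gaps are $\Delta_a=w_a-w_{K+1}$ for $a\le K$ and $\Delta_a=w_K-w_a$ for $a>K$. We write

$$W=\sum_{a\in A^*}w_a,\qquad \iota=\log(2LT)=O(\log T),\qquad \Lambda=\min\{K,\iota\}.$$

For $x\in[0,1]^L$ with $\sum_ax_a=K$, let $\ell(x)=W-\langle x,w\rangle$. We identify a list with its indicator vector. For any $\sigma$ between the $K$-th and $(K+1)$-th largest probabilities,

$$\ell(x)=\sum_{a\in A^*}(w_a-\sigma)(1-x_a)+\sum_{a\notin A^*}(\sigma-w_a)x_a,\tag{1}$$

and every term is nonnegative.

Our rates are expressed through

$$\Phi_h(C)=\sqrt{LT}+\min\{\sqrt{LCv},\,Kv\},\qquad v=\min\Big\{\frac TK,\ u+\frac Ch\Big\},\qquad u=\sqrt{\frac{LT}{Kh}},$$

with $v=T/K$ when $h=0$. For $h\ge1$ we also set $\rho=\min\{K/h,\sqrt{L/h}\}$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

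## 4 Algorithms

Suppose an item is shown with probability $x_a$. If the attacker can see it, one corrupted round changes its importance-weighted estimate by as much as $1/x_a$. If the item is drawn afresh in a hidden position, the attacker must pay without knowing whether it is there, and the factor $1/x_a$ cancels in expectation. We therefore learn about rarely shown items only from hidden positions, and about frequently shown items from visible ones.

The algorithm has a floor $\varepsilon\in[1/T,1]$ and an integer parameter $m$. Either $m=0$, or $h\ge1$ and $\min\{2h,K\}\le m\le K$. Define

$$(r,\chi)=\begin{cases}(1,\ L/(\varepsilon K))&m=0,\\ (m/h,\ 4L/m)&0<m<K,\\ (K/h,\ 0)&m=K.\end{cases}$$

### 4.1 Assigning Items to Positions

Given $x\in[\varepsilon K/L,1)^L$ with $\sum_ax_a=K$, we build one *bin* of items for each position.

**Grouping.** Scan the items in decreasing order of $x_a$, and close a group as soon as its mass reaches $1/2$. This gives groups $G_1,G_2,\dots$ with masses $\mu_i\in[1/2,1)$. A possibly empty remainder $G_0$ has mass $\mu_0<1/2$.

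**Rounding.** The vector $(\mu_i)_{i\ge1}$ lies in the polytope $\{y:0\le y_i\le1,\ \sum_iy_i=K-\mu_0\}$. Every vertex has $K-1$ entries equal to $1$, one further entry equal to $1-\mu_0$, and zeros elsewhere. Draw a random vertex $y$ with mean $(\mu_i)_{i\ge1}$, for example by dependent rounding (Gandhi et al., 2006).

The bins are the $K$ groups with $y_i>0$, where $G_0$ is added to the group with $y_i=1-\mu_0$. Set $p_a=y_ix_a/\mu_i$ for $a\in G_i$ with $i\ge1$, and $p_a=x_a$ for $a\in G_0$. The bins are disjoint, and $p$ is a probability distribution on each bin.

**Placement.** Order the bins by their last item in the scan, and call the last $m$ bins *protected*. If $m>0$, put a uniformly random set of $h$ protected bins in the hidden positions. Place all remaining bins arbitrarily, and let $B_k$ be the bin at position $k$. Give item $a$ the weight

$$\omega_a=\begin{cases}r&\text{if its bin is protected and hidden},\\ 1&\text{if its bin is unprotected},\\ 0&\text{otherwise}.\end{cases}$$

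The construction gives

$$\mathbb E[p_a\mid x]=\mathbb E[\omega_ap_a\mid x]=x_a,\qquad p_a\le2x_a,\qquad \omega_a\le r,\qquad \sum_a\omega_a^2p_a\le K+rm.\tag{2}$$

It also gives

$$1/x_a\le\chi\quad\text{for every item $a$ in an unprotected bin.}\tag{3}$$

For $m=0$, (3) follows from the floor, and for $m=K$ it is vacuous. Otherwise $m\ge2$, and a bin containing a nonempty $G_0$ is protected. So at least $m-1$ full groups follow $a$ in the scan, and $Lx_a\ge(m-1)/2\ge m/4$.

### 4.2 The *CascadeRHP* Algorithm

A user may click before reaching the hidden positions. The algorithm therefore works in *stages*, each of which collects one observation from every position. A position is *open* until it is reported as examined. While open, it is redrawn in every round. Afterwards its item is frozen until the stage ends.

> **Algorithm 1: Cascading bandits robust with hidden positions (*CascadeRHP*)**
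>
> Let $\phi(s)=-\log s-\log(1-s)$ and $\mathcal X=\{x\in[\varepsilon K/L,1)^L:\sum_ax_a=K\}$. For stages $n=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Set $\lambda_{n,a}=\big(4r^2+\iota^{-1}\sum_{i<n}\xi_{i,a}^2\big)^{1/2}$ and
> $$x_n=\arg\max_{x\in\mathcal X}\ \sum_{i<n}\langle x,\hat g_i\rangle-\sum_a\lambda_{n,a}\phi(x_a).$$
> 2. Build $B_1,\dots,B_K$, $p_n$ and $\omega_n$ from $x_n$ as in Section 4.1. Open all positions and set $z_n=0\in\mathbb R^L$.
> 3. While some position is open, play a round $t$:
>    - At each open position $k$, show a fresh independent draw from $p_n$ on $B_k$. At every other position, show its frozen item.
>    - Receive $\tilde Y_t$. Freeze each open position $k\le\tilde Y_t$ with its current item $a$, and set $z_{n,a}=\mathbb 1\{\tilde Y_t=k\}$.
> 4. Set $\hat g_{n,a}=\omega_{n,a}z_{n,a}/x_{n,a}$ and $\xi_{n,a}=\min\{x_{n,a},1-x_{n,a}\}\,\hat g_{n,a}$.

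Only the fresh draws in hidden positions need to be secret. The analysis allows the attacker to know the bins and their placement.

## 5 Theoretical Analysis

This section states the results. All proofs are in the Appendix.

### 5.1 Regret Analysis of CascadeRHP

Let $\kappa=2$ if $W\le2\iota$, and $\kappa=2/W$ otherwise. Then

$$\kappa\le2,\qquad \kappa W\le4\Lambda.\tag{4}$$

The first lemma shows that a list whose last position is rarely reached has proportionally small regret. Long stages are therefore harmless.

**Lemma 1.** *Every list $A=(a_1,\dots,a_K)$ satisfies*
$$Q(A)-Q^*\le\frac1T+Q(A\setminus\{a_K\})\min\{1,\kappa\ell(A)\}.$$

Let $N\le T$ be the number of stages begun. If the last one is unfinished, we complete it, for the analysis only, in a fictitious uncorrupted round $T+1$. In that round every open position draws an item $a$, freezes it, and records $z_{N,a}=R_{T+1}(a)$. Sums over $n$ run from $1$ to $N$, and we write $\mathcal L=\mathbb E\sum_n\ell(x_n)$.

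**Lemma 2.** *Against any attacker with budget $C$, the following hold.*

*(a) If $\theta_{n,a}\in[0,\bar\theta]$ is determined by the end of Step 2 of stage $n$, then*
$$\mathbb E\sum_{n,a}\theta_{n,a}z_{n,a}\le\mathbb E\sum_{n,a}\theta_{n,a}p_{n,a}w_a+\bar\theta(1+W)C.$$

*(b)* $\ \mathbb E\sum_n\sum_{a\in A^*}\hat g_{n,a}\ge W\,\mathbb EN-(\chi+6rW+2r\Lambda)C-2r$.

*(c)* $\ \mathcal R\le1+C+\kappa(\mathcal L+2WC)$.

Secrecy is used only in part (b). The next lemma is the usual bound for follow-the-regularized-leader.

**Lemma 3.** *With $V_a=\sum_n\xi_{n,a}^2$, every run satisfies*
$$(1-\varepsilon)\sum_n\sum_{a\in A^*}\hat g_{n,a}-\sum_n\langle x_n,\hat g_n\rangle\le2rL\iota+3\sum_a\sqrt{\iota V_a}.$$

Together these lemmas bound the regret.

**Theorem 4.** *For every $w$, every $C$ and every attacker with budget $C$, CascadeRHP satisfies*
$$\mathcal R=O\Big(\sqrt{\Lambda\iota LT(1+rm/K)}+\Lambda\varepsilon T+rL\iota+(\chi+r\Lambda)C\Big).$$
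*If $w_K>w_{K+1}$, the first term may be replaced by $\frac{r\Lambda}{K}\sum_{a=1}^L\iota/\Delta_a$.*

**Corollary 5.** *Let $h\ge1$, $w_K>w_{K+1}$ and $\varepsilon=1/T$. Without knowing $C$, CascadeRHP achieves*

$$\mathcal R=O\Big(\sum_a\frac{\log T}{\Delta_a}+\Big(\frac Lh+\Lambda\Big)C\Big)\qquad\text{with }m=\min\{2h,K\},$$

$$\mathcal R=O\Big(\rho\sum_a\frac{\log T}{\Delta_a}+\rho\Lambda C\Big)\qquad\text{with }m=\min\{\lceil\sqrt{Lh}\rceil,K\}.$$

### 5.2 Lower Bounds

**Instances.** Let $q=1/(8K)$, $0<\gamma\le q$ and $F=\{K+1,\dots,L\}$. For $S\subseteq F$ with $|S|\le K$, define

$$w^S_a=\begin{cases}q+\gamma(1+a/K)&a\le K\quad(\textit{anchors}),\\ q+3\gamma&a\in S\quad(\textit{planted items}),\\ q&a\in F\setminus S\quad(\textit{ordinary items}).\end{cases}$$

The unique optimal set consists of $S$ and the $K-|S|$ best anchors.

**Attacks.** Fix $j\in[K]$, a real $d\in(0,T/4]$ and $J\in\{0,1\}$. The attacker modifies the attraction indicators in two ways.

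- *Masking.* Suppose a planted item is in a visible position, is attractive, and has been shown at most $d$ times including this round. The attacker makes it unattractive with probability $3\gamma/(q+3\gamma)$.
- *Jamming, used only if $J=1$.* For each hidden position, the attacker tosses a coin with heads probability $3\gamma/(1-q)$. On heads, it makes the item in that position attractive if the item is ordinary.

All coins are independent. The attacker pays whenever it masks an item or a jamming coin shows heads, a decision that does not depend on the current hidden items. It then reports the first position that is attractive after the modifications. It stops permanently when another payment would exceed

$$C=24j\gamma d+32Jh\gamma T.\tag{5}$$

Masking makes planted items look ordinary in visible positions. Jamming makes ordinary items look planted in hidden positions.

**Lemma 6.** *Assume that $J=1$ or $96\gamma\sqrt{KhT}\le\sqrt L$. Suppose an agent has regret at most $\gamma Ld/32$ against this attacker on every $w^S$ with $|S|=j-1$. Then it has regret at least $3j\gamma T/16$ on some $w^S$ with $|S|=j$.*

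*In particular, taking $d=jT/L$, every agent has*
$$\mathcal R\ge\frac{j\gamma T}{32}\quad\text{on some }w^S,\text{ against the budget }\ \gamma T\Big(\frac{24j^2}L+32Jh\Big).\tag{6}$$

Let $\mathcal W$ be the family of instances $w^S$ with $\gamma=q$. It is finite and does not depend on $T$, so the next theorem also constrains gap-dependent guarantees.

**Theorem 7.** *Suppose an agent satisfies $\mathcal R\le\alpha+\beta C$ for all $w\in\mathcal W$ and all budgets $C$, where $0<\alpha\le T/(1024K)$.*

*(a) If $h\ge1$, then $\beta=\Omega(\min\{K/h,\sqrt{L/h}\})$.*

*(b) If $h=0$, then $\alpha\beta=\Omega(LT/K)$.*

### 5.3 Optimal Regret

Let $\mathcal R^*(C)$ be the infimum, over agents that know $C$, of the worst regret over all $w\in[0,1]^L$ and all attackers with budget $C$.

**Theorem 8 (known corruption level).** *For every $H$ with $h\ge1$ and every $C\ge0$,*
$$\Omega\big(\Phi_h(C)\big)\le\mathcal R^*(C)\le O\big(\Phi_h(C)\log T\big).$$

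**Theorem 9 (agnostic corruption level).** *Let $0\le h\le K$ and $\alpha,\beta>0$.*

*(a) If one agent satisfies $\mathcal R\le\alpha+\beta C$ for all $w$ and all $C$, then $\alpha=\Omega(\Phi_h(\alpha/\beta))$.*

*(b) If $\alpha\ge\Phi_h(\alpha/\beta)$, then one tuning of CascadeRHP satisfies $\mathcal R=O((\alpha+\beta C)\log T)$ for all $w$ and all $C$.*

### 5.4 Discussions

**Known corruption level case.** Take $h\ge1$, $L\ge K^2/h$ and $T\ge LK/h$. Theorem 8 then has five regimes.

| Budget | Minimax regret, up to $O(\log T)$ |
|---|---|
| $C\le Khu/L$ | $\sqrt{LT}$ |
| $Khu/L\le C\le K^2u/L$ | $L^{3/4}\,(T/(Kh))^{1/4}\sqrt C$ |
| $K^2u/L\le C\le hu$ | $\sqrt{LKT/h}$ |
| $hu\le C\le hT/K$ | $KC/h$ |
| $C\ge hT/K$ | $T$ |

In the second regime, the attacker masks a growing number of items whose advantage is too small to detect from the hidden positions. In the third it already masks $K$ such items, and more budget does not help until it can afford to jam. The optimal dependence on $C$ is thus not linear. The rate depends on the number of hidden positions and not on their location.

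**Agnostic corruption level case.** Under the same conditions, write $\alpha=s\sqrt{LT}$ with $1\le s$ and $\alpha\ll T$, and ignore logarithms. By Theorem 9, the best coefficient is

$$\beta\approx\frac{L}{s\sqrt{Kh}}\quad\text{for }s\ll\sqrt{K/h},\qquad\qquad\beta\approx\frac Kh\quad\text{for }s\gg\sqrt{K/h}.$$

The coefficient falls gradually to $L/K$ and then drops to $K/h$. The drop comes when the agent can afford to ignore all visible feedback.

**Comparison with earlier bounds.** Theorem 4 of Xie et al. (2025), with failure probability $1/T$, would give $\alpha$ and $\beta$ of order $\log^2T$ on $\mathcal W$ for fixed $L$ and $K$. By Theorem 7(b), no algorithm achieves this under the CBAC protocol as written. The same holds for the agnostic bounds of Ghaffari et al. (2025) if they are read in that protocol.

Once one position is hidden, the first bound of Corollary 5 is at least as good as $O(L\log T/\Delta+LC)$. The second replaces $LC$ by $\rho\Lambda C$. By Theorem 7(a), at most a factor $O(\Lambda)$ more can be gained in this term. At $h=K$ it is $O(\min\{K,\log T\}\,C)$.

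**Limitations.** A factor $O(\log T)$ separates our upper and lower bounds. The upper bounds hold in expectation, and we do not claim that their gap-dependent leading terms are optimal. Jamming uses the attacker's view of the list after it has paid, so the optimal rate could be smaller against an attacker who never sees the hidden items.

## 6 Conclusion

We determined, up to one logarithmic factor, how robustness in cascading bandits depends on how much of the list the attacker can preview. If it sees the whole list, logarithmic regret and a polylogarithmic cost per corruption cannot both hold for an unknown budget. One hidden position makes them compatible, and $h$ hidden positions bring the cost of a corrupted round down to $\min\{K/h,\sqrt{L/h}\}$. Removing the logarithmic gap and treating other click models remain open.

# Appendix

## A Proof of Lemma 1

Write $\ell=\ell(A)$, $\tau=w_K$ and $Q'=Q(A\setminus\{a_K\})$. Since $Q(A)-Q^*\le Q'$, we may assume $\kappa\ell<1$.

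If $W>2\iota$, this means $\ell<W/2$. Then $Q(A)\le e^{-(W-\ell)}\le e^{-\iota}\le1/T$.

It remains to show $Q(A)-Q^*\le2Q'\ell$. By (1) with $\sigma=\tau$, we have $\tau-w_{a_K}\le\ell$. Hence

$$Q(A)=Q'(1-w_{a_K})\le Q'(1-\tau+\ell).$$

If $\tau=1$, this suffices. Otherwise, pair each $e\in A\setminus A^*$ with a distinct $a\in A^*\setminus A$. Each pair has $w_e\le\tau\le w_a$, and the differences $w_a-w_e$ sum to $\ell$. Therefore

$$Q^*=Q(A)\prod_{(e,a)}\Big(1-\frac{w_a-w_e}{1-w_e}\Big)\ge Q(A)\Big(1-\frac{\ell}{1-\tau}\Big).$$

Together with $Q^*\ge0$, this gives

$$Q(A)-Q^*\le Q'(1-\tau+\ell)\min\Big\{1,\frac\ell{1-\tau}\Big\}\le2Q'\ell.\qquad\blacksquare$$

## B Proof of Lemma 2

Let $\mathcal F_t$ contain the attacker's random seed and everything that precedes the fresh draws of round $t$. This includes the bins, placement and weights of the current stage. For $t\le T$, define

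$$O_{t,k}=\mathbb 1\{k\text{ is open},\ Y_t\ge k\},\qquad\tilde O_{t,k}=\mathbb 1\{k\text{ is open},\ \tilde Y_t\ge k\},$$

where "open" refers to the start of the round. In the fictitious round, both equal $\mathbb 1\{k\text{ is open}\}$. We use two facts.

1. For each $k$, the sum of $\tilde O_{t,k}$ over a stage is $1$. Also $O_{t,k}=\tilde O_{t,k}$ when $c_t=0$.
2. Given $\mathcal F_t$, the variable $O_{t,k}$ is independent of $(a_{t,k},R_t(a_{t,k}))$. Indeed, it depends only on the draws and indicators of $B_1,\dots,B_{k-1}$, which are disjoint from $B_k$.

Take bounded weights $\theta_{n,a}\ge0$ determined by the end of Step 2, and suppose that $\sum_a\theta_{n,a}p_{n,a}w_a\le M$ always. Put

$$Z=\sum_{n,a}\theta_{n,a}z_{n,a},\qquad\bar Z=\sum_{n,a}\theta_{n,a}p_{n,a}w_a.$$

For a round $t$ of stage $n$, put

$$U_t=\sum_kO_{t,k}\,R_t(a_{t,k})\,\theta_{n,a_{t,k}},\qquad\nu_{t,k}=\sum_{a\in B_k}\theta_{n,a}p_{n,a}w_a.$$

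By Fact 2, $\mathbb E\sum_tU_t=\mathbb E\sum_{t,k}O_{t,k}\nu_{t,k}$. By Fact 1, $\sum_{t,k}\tilde O_{t,k}\nu_{t,k}=\bar Z$, and replacing $\tilde O$ by $O$ changes this sum by at most $MC$. Thus

$$\Big|\mathbb E\sum_tU_t-\mathbb E\bar Z\Big|\le MC.\tag{7}$$

An uncorrupted round contributes exactly $U_t$ to $Z$. A corrupted round contributes either zero or a single weight $\theta_{n,a}$.

**Part (a).** Here $Z\le\sum_tU_t+\bar\theta C$. Since $\langle p_n,w\rangle\le W$, we may take $M=\bar\theta W$ in (7).

**Part (b).** Take $\theta_{n,a}=\mathbb 1\{a\in A^*\}\,\omega_{n,a}/x_{n,a}$, so that $Z=\sum_n\sum_{a\in A^*}\hat g_{n,a}$. The event $\{N\ge n\}$ and the vector $x_n$ are determined before the bins of stage $n$ are drawn. So (2) gives $\mathbb E\bar Z=W\,\mathbb EN$ and allows $M=2rW$. Since $Z\ge\sum_t(1-c_t)U_t$,

$$\mathbb EZ\ge W\,\mathbb EN-2rWC-\mathbb E\sum_{t\le T}c_tU_t.\tag{8}$$

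For $t\le T$, at most one term of $U_t$ is nonzero. A term from an unprotected bin is at most $\chi$ by (3). A term from a protected visible bin is zero. Hence

$$U_t\le\chi+\sum_{k\in H\text{ open}}R_t(a_{t,k})\,\theta_{n,a_{t,k}}.$$

Condition on $\mathcal F_t$, on $R_t$ and on the visible items. This determines $c_t$, while each open hidden item still has law $p_n$ on its bin. By (2), the last sum has conditional mean at most $2rX_t$, where $X_t=\sum_{a\in A^*}R_t(a)$.

Since $X_t\le K$, we have $c_tX_t\le c_t(2W+\Lambda)+(X_t-2W-\iota)_+$. Moreover,

$$\mathbb E(X_t-2W-\iota)_+\le\mathbb Ee^{X_t-2W-\iota}\le e^{(e-1)W-2W-\iota}\le1/T.$$

Therefore $\mathbb E\sum_tc_tU_t\le(\chi+4rW+2r\Lambda)C+2r$. Substituting into (8) proves (b).

**Part (c).** Let $b_n$ be the list of frozen items at the end of stage $n$. Given $A_t$, the event $Y_t\ge K$ has probability $Q(A_t\setminus\{a_{t,K}\})$. So Lemma 1 gives

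$$\mathcal R\le1+\mathbb E\sum_{t\le T}\mathbb 1\{Y_t\ge K\}\min\{1,\kappa\ell(A_t)\}.$$

Corrupted rounds contribute at most $C$. An uncorrupted round with $Y_t\ge K$ ends its stage and has $A_t=b_n$. Hence $\mathcal R\le1+C+\kappa\,\mathbb E\sum_n\ell(b_n)$.

Every list has total attraction at most $W$, so

$$\sum_n\langle b_n,w\rangle=\sum_{t,k}\tilde O_{t,k}w_{a_{t,k}}\ge\sum_{t,k}O_{t,k}w_{a_{t,k}}-WC.$$

By Fact 2, the last sum has the same mean as $\sum_tU_t$ with $\theta\equiv1$. By (7) and (2), this mean is at least $\mathbb E\sum_n\langle x_n,w\rangle-WC$. Thus $\mathbb E\sum_n\ell(b_n)\le\mathcal L+2WC$. $\blacksquare$

## C Proof of Lemma 3

Let $f_n$ be the objective in Step 1, defined also for $n=N+1$. Let $D_\phi$ be the Bregman divergence of $\phi$. We have $\phi>0$, the rates $\lambda_{n,a}$ are nondecreasing in $n$, and $x_n$ maximizes the concave function $f_n$ on $\mathcal X$. So for every $y\in\mathcal X$,

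$$f_{n+1}(y)\le f_n(x_n)+\langle x_n,\hat g_n\rangle+\sum_a\Big[(y_a-x_{n,a})\hat g_{n,a}-\lambda_{n,a}D_\phi(y_a,x_{n,a})\Big].$$

Fix one bracket and drop the indices. Note that $0\le\xi\le r\le\lambda/2$.

- If $x\le1/2$, put $s=(y-x)/x$ and $\zeta=\xi/\lambda$.
- If $x>1/2$, put $s=(x-y)/(1-x)$ and $\zeta=-\xi/\lambda$.

In both cases $D_\phi(y,x)\ge s-\log(1+s)$. Since $|\zeta|\le1/2$, the bracket is at most

$$\lambda\sup_{s>-1}\big[\zeta s-s+\log(1+s)\big]=\lambda\big[-\zeta-\log(1-\zeta)\big]\le\lambda\zeta^2=\xi^2/\lambda.$$

Also $\lambda_{n,a}^2\ge\iota^{-1}\sum_{i\le n}\xi_{i,a}^2$, which gives $\sum_n\xi_{n,a}^2/\lambda_{n,a}\le2\sqrt{\iota V_a}$. Telescoping, and using $f_1\le0$, we get for every $y\in\mathcal X$

$$\sum_n\langle y-x_n,\hat g_n\rangle\le\sum_a\lambda_{N+1,a}\,\phi(y_a)+2\sum_a\sqrt{\iota V_a}.$$

Take $y_a=(1-\varepsilon)\mathbb 1\{a\in A^*\}+\varepsilon K/L$. Both $y_a$ and $1-y_a$ are at least $1/(LT)$, and one of them is at least $1/2$. Hence $\phi(y_a)\le\iota$. The lemma now follows from $\lambda_{N+1,a}\le2r+\sqrt{V_a/\iota}$ and $\hat g_n\ge0$. $\blacksquare$

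## D Proofs of Theorem 4 and Corollary 5

Fix deterministic numbers $\eta_a\in(0,1/(8r)]$. The AM–GM inequality and the definition of $\xi$ give

$$3\sqrt{\iota V_a}\le\eta_aV_a+\frac{9\iota}{4\eta_a},\qquad\xi_{n,a}^2\le2\omega_{n,a}^2(1-x_{n,a})z_{n,a}.$$

Apply Lemma 2(a) with $\theta_{n,a}=2\eta_a\omega_{n,a}^2(1-x_{n,a})\le r/4$. This yields

$$\mathbb E\sum_a\eta_aV_a\le\Gamma+\frac r4(1+W)C,\qquad\Gamma:=2\,\mathbb E\sum_{n,a}\eta_a\omega_{n,a}^2p_{n,a}w_a(1-x_{n,a}).$$

Apply it again with $\theta_{n,a}=\omega_{n,a}$. By (2), this yields

$$\mathbb E\sum_n\langle x_n,\hat g_n\rangle\le\mathbb E\sum_n\langle x_n,w\rangle+r(1+W)C.$$

Take expectations in Lemma 3, and insert these two bounds and Lemma 2(b). We obtain

$$\mathcal L\le\Gamma+\sum_a\frac{9\iota}{4\eta_a}+D,\qquad D:=\varepsilon TW+4rL\iota+(\chi+8rW+4r\Lambda)C.\tag{9}$$

Let $\tau=w_K$, so that $\tau\le W/K$. By (2), $\mathbb E[\omega_{n,a}^2p_{n,a}\mid x_n]\le rx_{n,a}$.

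**Gap-free bound.** Take all $\eta_a$ equal to

$$\eta=\min\Big\{\frac1{8r},\ \sqrt{\frac{L\iota}{\tau(K+rm)T}}\Big\},$$

with $\eta=1/(8r)$ if $\tau=0$. We have $w_a(1-x_a)\le\tau+(w_a-\tau)_+(1-x_a)$. By (1), $\sum_a(w_a-\tau)_+(1-x_a)\le\ell(x)$. Using (2) and $N\le T$,

$$\Gamma\le2\eta\tau(K+rm)T+2\eta r\mathcal L\le2\eta\tau(K+rm)T+\mathcal L/4.$$

So (9) gives $\mathcal L=O\big(\sqrt{W\iota LT(1+rm/K)}+D\big)$.

**Gap-dependent bound.** Take $\eta_a=\Delta_a/(8r(\Delta_a+\tau))$. Every item has $w_a\le\Delta_a+\tau$. Equation (1) with $\sigma=(w_K+w_{K+1})/2$ gives $\ell(x)\ge\frac12\sum_a\Delta_ax_a(1-x_a)$. Hence

$$\Gamma\le\frac14\,\mathbb E\sum_{n,a}\Delta_ax_{n,a}(1-x_{n,a})\le\mathcal L/2.$$

So (9) gives $\mathcal L=O\big(\frac{rW}K\sum_a\iota/\Delta_a+D\big)$.

Inserting either bound into Lemma 2(c) and using (4) proves Theorem 4.

For Corollary 5, note that $\Lambda\le K$ and $L\le\sum_a1/\Delta_a$. The first tuning has $r\le2$ and $\chi\le2L/h$. The second is admissible because $\sqrt{Lh}\ge2h$, and it has $r\le2\rho$ and $\chi\le4\rho$. $\blacksquare$

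## E Proof of Lemma 6

**Regret of a list.** All attraction probabilities are at most $1/(2K)$, so $Q^*\ge1/2$. Pairing items as in Appendix A gives

$$\frac{Q(A)}{Q^*}=\prod_{(e,a)}\Big(1+\frac{w_a-w_e}{1-w_a}\Big)\ge1+\ell(A).$$

In (1) we can choose $\sigma\in[q+\gamma,q+2\gamma]$. Let $N_a$ be the number of rounds in which $a$ is shown. On the instance $w^S$ we get

$$\mathcal R\ge\frac\gamma2\,\mathbb E\Big[\sum_{a\in S}(T-N_a)+\sum_{a\in F\setminus S}N_a\Big].\tag{10}$$

**The budget.** For $|S|\le j$, let $P_S$ be the law of the lists and reports on $w^S$ against our attacker. Let $P_S^\infty$ be the same law when the attacker ignores the limit (5).

Each of the first $\lfloor d\rfloor$ displays of a planted item is masked with probability at most $3\gamma$. Each jamming coin shows heads with probability at most $4\gamma$. So the expected spending without the limit is at most $3j\gamma d+4Jh\gamma T=C/8$. The two attackers act identically unless this spending exceeds $C$. By Markov's inequality,

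$$\mathrm{TV}(P_S,P_S^\infty)\le1/8.\tag{11}$$

**Adding one planted item.** Fix $S$ with $|S|=j-1$, and note that $|F\setminus S|\ge L/2$. For $a\in F\setminus S$, let $\mathcal E_a=\{N_a\le d\}$. Let $P'_{S,a}$ be the variant of $P^\infty_{S\cup\{a\}}$ in which masking of $a$ continues after its first $\lfloor d\rfloor$ displays. The two processes agree until the agent chooses to show $a$ for the $(\lfloor d\rfloor+1)$-th time. Hence

$$P^\infty_{S\cup\{a\}}(\mathcal E_a)=P'_{S,a}(\mathcal E_a).\tag{12}$$

We now compare $P^\infty_S$ with $P'_{S,a}$. Given the past lists and reports and the current list, the modified indicators are independent Bernoulli variables under both laws. Their means agree for all items other than $a$. In a visible position, $a$ has mean $q$ under both.

If $J=1$, then in a hidden position $a$ has mean $q+3\gamma$ under both. So $P^\infty_S=P'_{S,a}$.

If $J=0$, the two means in a hidden position are $q$ and $q+3\gamma$. Their divergence satisfies

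$$\mathrm{kl}(q,q+3\gamma)\le\frac{9\gamma^2}{(q+3\gamma)(1-q-3\gamma)}\le144K\gamma^2.$$

Let $N_a^H$ count the hidden displays of $a$. The chain rule and data processing give

$$\mathrm{KL}(P_S^\infty\,\|\,P'_{S,a})\le144K\gamma^2\,\mathbb E_{P_S^\infty}N_a^H.$$

We have $\sum_aN_a^H\le hT$. By the inequalities of Pinsker and Jensen, the average total variation distance over $a$ is at most $12\gamma\sqrt{KhT/L}\le1/8$. In both cases, therefore,

$$\frac1{|F\setminus S|}\sum_{a\in F\setminus S}\mathrm{TV}(P_S^\infty,P'_{S,a})\le\frac18.\tag{13}$$

**Averaging.** The hypothesis and (10) give $\mathbb E_{P_S}\sum_{a\in F\setminus S}N_a\le Ld/16$. By Markov's inequality, the average of $P_S(\mathcal E_a)$ over $a\in F\setminus S$ is at least $7/8$. Apply (11), (13), (12) and (11) in turn. The average of $P_{S\cup\{a\}}(\mathcal E_a)$ is then at least $1/2$.

Now let $S$ be uniform as well. Then $S'=S\cup\{a\}$ is a uniform $j$-subset of $F$, and $a$ is uniform in $S'$. So some $S'$ satisfies $\sum_{a\in S'}P_{S'}(\mathcal E_a)\ge j/2$. On that instance, (10) gives

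$$\mathcal R\ge\frac\gamma2\cdot\frac j2\cdot(T-d)\ge\frac{3j\gamma T}{16}.$$

For (6), note that $d=jT/L\le T/4$ and $\gamma Ld/32=j\gamma T/32$. If the hypothesis fails, (6) holds with $|S|=j-1$. Otherwise it holds with $|S|=j$. $\blacksquare$

## F Proof of Theorem 7

Here $\gamma=1/(8K)$, so $\alpha\le\gamma T/128$.

**Part (a).** Use (6) with $J=1$ and $j=\min\{K,\lfloor\sqrt{Lh}\rfloor\}\ge h\rho/2$. The budget is at most $56h\gamma T$, so

$$\alpha+56h\gamma T\beta\ge j\gamma T/32.$$

It follows that $56h\beta\ge3j/128$, and so $\beta=\Omega(\rho)$.

**Part (b).** Use Lemma 6 with $J=0$, $j=1$ and $d=32\alpha/(\gamma L)\le T/4$. The condition on $\gamma$ holds because $h=0$. On $w^\emptyset$ the attacker never pays, so the regret there is at most $\alpha=\gamma Ld/32$. The budget (5) equals $768\alpha/L$. Hence

$$\alpha+768\,\alpha\beta/L\ge3\gamma T/16,$$

which gives $\alpha\beta=\Omega(LT/K)$. $\blacksquare$

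## G Proofs of Theorems 8 and 9

Fix $C_0\ge0$. Throughout this section, $v$ is evaluated at $C=C_0$.

### G.1 Lower bounds

**No corruption.** Every agent has regret $\Omega(\sqrt{LT})$ on some uncorrupted instance. This is the bound of Vial et al. (2022), and it also follows from (6). Apply (6) with all positions hidden and $J=0$, so that the attacker never acts. The choices $j=K$ and $\gamma=\sqrt{L/T}/(96K)$ give regret at least $\sqrt{LT}/3072$.

**The case $LC_0\ge v$.** Take $\gamma=v/(192T)\le q$ and $j=\min\{K,\lfloor\sqrt{LC_0/v}\rfloor\}\ge1$. Then $24\gamma Tj^2/L\le C_0/8$.

- If $h=0$ or $v\le2u$, take $J=0$. The condition $96\gamma\sqrt{KhT}\le\sqrt L$ holds.
- Otherwise $C_0/h\ge v-u>v/2$. Take $J=1$, which adds $32h\gamma T=hv/6\le C_0/3$ to the budget.

In both cases the budget in (6) is at most $C_0$. Every agent therefore has, on some instance,

$$\mathcal R\ge\frac{jv}{6144}\ge\frac{\min\{Kv,\sqrt{LC_0v}\}}{12288}.$$

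**The case $LC_0<v$ and $h\ge1$.** Here $v\le u+C_0\le u+v/L$. So $\sqrt{LC_0v}<v\le2u\le2\sqrt{LT}$, and the bound without corruption suffices.

We have shown that every agent has worst-case regret $\Omega(\Phi_h(C_0))$ against budget $C_0$, unless $h=0$ and $LC_0<v$. This proves the lower bound of Theorem 8.

For Theorem 9(a), put $C_0=\alpha/\beta$. The agent has regret at most $2\alpha$ against this budget, and $\alpha=\Omega(\sqrt{LT})$ in all cases. It remains to show $\alpha=\Omega(\sqrt{LC_0v})$ when $h=0$ and $LC_0<v=T/K$.

If $\alpha>v/1024$, this holds because $\sqrt{LC_0v}<v$. Otherwise Theorem 7(b) gives $\alpha^2=\alpha\beta C_0=\Omega(LC_0v)$.

### G.2 Upper bounds

We exhibit a tuning and numbers $\alpha',\beta'\ge0$ such that

$$\mathcal R\le\alpha'+\beta'C\ \text{ for all $w$ and all $C$},\qquad\alpha'+\beta'C_0=O(\iota\,\Phi_h(C_0)).\tag{14}$$

**The case $v=T/K$.** If $LC_0\ge KT$, then $\Phi_h(C_0)\ge T$. Any tuning satisfies (14) with $\alpha'=T$ and $\beta'=0$.

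Otherwise $\sqrt{LC_0v}\le Kv$. Take $m=0$ and $\varepsilon=\max\{1/T,\sqrt{LC_0/(KT)}\}$. Since $L\le\sqrt{LT}$, Theorem 4 gives

$$\alpha'=O\big(\iota(\sqrt{LT}+\varepsilon T)\big),\qquad\beta'=O\big(\iota L/(\varepsilon K)\big).$$

Now $\varepsilon T\le1+\sqrt{LC_0v}$ and $C_0L/(\varepsilon K)\le\sqrt{LC_0v}$, so (14) holds.

**The case $v=u+C_0/h<T/K$.** From $u^2=(L/h)(T/K)$ and $u<T/K$ we get $L/h<u$. Let $m^*=\sqrt{LC_0/v}$, and take

$$\varepsilon=1/T,\qquad m=\min\{K,\ 2h+\lfloor m^*\rfloor\}.$$

Then $\sqrt{LTrm/K}=mu$ and $rL\le mu$. Theorem 4 gives $\alpha'=O(\iota(\sqrt{LT}+mu))$ and $\beta'=O(\iota(\chi+m/h))$. Hence

$$\alpha'+\beta'C_0=O\big(\iota(\sqrt{LT}+mv+\chi C_0)\big),\qquad\text{while}\qquad\Phi_h(C_0)=\sqrt{LT}+\min\{m^*,K\}\,v.$$

If $m^*\ge K$, then $m=K$ and $\chi=0$, so (14) holds.

Suppose $m^*<K$. Either $\chi=0$, or $\chi=4L/m$ with $m\ge m^*$. In both cases $\chi C_0\le4m^*v$. Also $hu\le\sqrt{LT}$, and $C_0\le Lv$ gives $C_0\le m^*v$. Therefore

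$$mv\le m^*v+2hu+2C_0\le3m^*v+2\sqrt{LT},$$

and (14) holds again.

Taking $C_0=C$ in (14) proves the upper bound of Theorem 8.

For Theorem 9(b), take $C_0=\alpha/\beta$. Then (14) and the hypothesis give $\alpha'+\beta'\alpha/\beta=O(\iota\alpha)$. Hence $\alpha'=O(\iota\alpha)$ and $\beta'=O(\iota\beta)$. This tuning does not depend on the attacker's actual budget. $\blacksquare$
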